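# CONVERGENCE THEOREMS FOR GAUSS-SEIDEL ITERATIONS ON ANALYTIC FUNCTIONALS WITH NON-ISOLATED CRITICAL POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Elkin's convergence theorem for the Gauss-Seidel method with the Curry step assumes that the critical points are isolated. We study the removal of this assumption for real-analytic functionals on $E^n$ with a compact level set. No convexity is assumed. First, for every $n$, the iterates converge almost surely, along a path of finite length, if the coordinate directions receive suitable smooth random perturbations. The perturbations may be arbitrarily small and may tend slowly to zero. Next, for $n\le 3$, the unperturbed, unrelaxed method always converges. Finally, a coercive polynomial of degree eight shows that the unperturbed method can fail to converge for every $n\ge4$.

## INTRODUCTION

The Gauss-Seidel method minimizes a functional $g:D\subset E^n\to R$ by taking the coordinate directions in turn and moving downhill until the directional derivative first vanishes. Elkin [5, Theorem 4.1.1] proved that the iterates converge if $g$ is continuously differentiable, has a compact level set, is constant on no line segment (property S), and has isolated critical points. Citing a result of Kahan for quadratics, he suggested that the last hypothesis is probably unnecessary. That suggestion is the subject of this paper.

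Later work is of three kinds. The first concerns the stationarity of limit points. Powell [12] showed that this can fail in the absence of property S, and Grippo and Sciandrone [7] and Tseng [14] gave sufficient conditions.

The second concerns convex functionals. Luo and Tseng [11] obtained convergence with a continuum of minima when $g$ has a special composite form. Bolte and Pauwels [4] constructed convex $C^k$ functionals on $E^2$, without property S, for which the iterates do not converge.

The third, which is closest to ours, rests on the Łojasiewicz inequality. Absil, Mahony and Andrews [1] proved convergence for analytic $g$ when each step decreases $g$ by at least a fixed multiple of $\|g'(u^p)\|\,\|u^{p+1}-u^p\|$. Attouch, Bolte and Svaiter [2] treated Gauss-Seidel methods with a proximal term. Xu and Yin [17] treated exact minimization when $g$ is uniformly strongly convex in each block. Uschmajew [15, §4.2] discusses the difficulty that arises when neither safeguard is present.

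Without such safeguards, a step nearly orthogonal to the gradient can be long and yet decrease $g$ very little. A random direction is gradient-related with fixed probability, a fact exploited in [6] and [13]. This controls the values of $g$, but it does not control the length of the remaining steps. Our main tool is an inequality for polynomials which shows that these steps are paid for, in expectation, by the decrease obtained in neighboring directions.

Chapter I contains background material and this inequality. Chapter II analyses the step-size and the directions. Chapter III contains the convergence theorems and the counterexample.

Our results are as follows. In all of them $g$ is real-analytic with a compact level set, and the step is Curry's, multiplied by a relaxation factor in a fixed interval $[w,1]$, $w>0$.

1. For every $n$ and every starting point, the iterates almost surely have finite length and converge to a critical point, provided the directions are random and *diffuse* (Definition 2.2.1, Theorem 3.1.1). Nothing is assumed about the critical set or the second derivative. Smooth perturbations of the coordinate directions of size $\sigma/\log(p+3)$ qualify, for any $0<\sigma\le1$.
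2. With exact coordinate directions, the unrelaxed iteration converges if $n\le3$. For any $n$, the iteration converges if at most one diagonal entry of $g''$ vanishes at some limit point (Theorem 3.2.1).
3. Both numerical bounds in the second statement are best possible (Theorem 3.3.1).

Thus, for analytic functionals and the unrelaxed method, Elkin's suggestion is correct precisely when $n\le3$. After an arbitrarily small random perturbation it is correct almost surely in every dimension. We make no claim for functionals that are merely differentiable.

## CHAPTER I

## ANALYTIC FUNCTIONALS AND POLYNOMIALS

**1.1 Preliminaries.** Throughout, $n\ge2$, $D\subset E^n$ is open, and $g:D\to R$ is real-analytic. The component $L_0$ of $\{u:g(u)\le g(u^0)\}$ containing $u^0$ is assumed compact. We write $\nabla g=g'^T$, and $\mu$ denotes normalized surface measure on the unit sphere $S^{n-1}$. The letters $c,C$ denote positive constants which may change from line to line.

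Fix a compact neighborhood $U\subset D$ of $L_0$. The gradient inequality of Łojasiewicz [10], with a compactness argument, gives for each real $g_*$ numbers $\theta\in[\frac12,1)$ and $\epsilon>0$ such that

$$\|g'(u)\|\ge |g(u)-g_*|^\theta\qquad\text{if } u\in U,\ |g(u)-g_*|\le\epsilon. \tag{1.1.1}$$

In particular, $g$ has only finitely many critical values on $L_0$. As in [1], we shall combine (1.1.1) with the concavity inequality

$$s^\alpha-t^\alpha\ge\alpha s^{\alpha-1}(s-t),\qquad 0\le t\le s,\quad s>0,\quad 0<\alpha<1. \tag{1.1.2}$$

Property S is automatic in our setting.

**Lemma 1.1.1.** $g$ is not constant on any nondegenerate segment in $D$ which meets $L_0$.

*Proof:* Otherwise, by analyticity, $g$ is constant on the maximal open interval in $D$ containing the segment. This interval then lies in $L_0$. Since $L_0$ is compact, the interval is bounded and its endpoints belong to $D$. This contradicts maximality.

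By *equivalence of norms* we mean the following fact. For polynomials of bounded degree in a given number of variables, the supremum on a fixed set with nonempty interior bounds all coefficients, up to a constant factor. It therefore also bounds the polynomial and its derivatives on any fixed bounded set.

The *complexity* of a semialgebraic set is a bound on the number and degrees of the polynomials describing it. We use two standard facts [3]. A set defined from sets of bounded complexity by a fixed first-order formula has bounded complexity. A semialgebraic function of one variable, of bounded complexity, is monotone on each of a bounded number of intervals covering its domain.

**1.2 Limiting Normals.** For $x\in L_0$, let $\mathcal N(x)$ be the set of all limits of $\nabla g(v_j)/\|\nabla g(v_j)\|$, where $v_j\to x$ and $g(v_j)>g(x)$. The next lemma is a known form of Thom's $a_f$ condition; see [9]. We include its short derivation.

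**Lemma 1.2.1.** The set $\{x\in L_0:g(x)=g_*\}$ is covered by finitely many connected analytic submanifolds $M\subset\{g=g_*\}$ such that $\mathcal N(x)\perp T_xM$ for all $x\in M\cap L_0$.

*Proof:* It suffices to work in an open ball $V$ whose closure lies in $U$. Choose an integer $k$ with $1-1/k>\theta$, and put

$$W=\{(v,s):v\in V,\ s>0,\ s^k=g(v)-g_*\},\qquad W_0=\{(v,0):v\in V,\ g(v)=g_*\}.$$

These bounded semianalytic sets have a common finite stratification by connected analytic manifolds satisfying Whitney's condition (a) [10]. This condition says that a limit of tangent spaces of one stratum, at a point of another, contains the tangent space of the latter.

The normal to $W$ is $(\nabla g(v),-ks^{k-1})$, and (1.1.1) gives $s^{k-1}=o(\|\nabla g(v)\|)$ as $s\to0$. The $n$-dimensional strata of $W$ are dense in $W$. Hence, for $\nu\in\mathcal N(x)$, the vector $(\nu,0)$ is a limit of unit normals to one of them. By condition (a), it is orthogonal to the stratum of $W_0$ through $(x,0)$.

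**1.3 Flat and Steep Directions.** We begin with a volume estimate of the type studied by Wongkew [16].

**Lemma 1.3.1.** Let $X$ be a semialgebraic subset of the unit ball of $E^k$, and let $\varphi(x)=\operatorname{dist}(x,E^k\setminus X)$. Let $\pi_1,\dots,\pi_k$ be the orthogonal projections along the vectors of an orthonormal basis. Then, for $0\le s<s'$,

$$\operatorname{vol}_k\{s<\varphi\le s'\}\le C(s'-s)\sum_{j=1}^k\operatorname{vol}_{k-1}\pi_j\{\varphi>s\}. \tag{1.3.1}$$

If $\operatorname{vol}_kX>0$, then $X$ contains an open ball of radius $c\operatorname{vol}_kX$. The constants depend only on $k$ and the complexity of $X$.

*Proof:* The function $\varphi$ is Lipschitz, and $\sum_j|\partial_j\varphi|\ge\|\nabla\varphi\|=1$ almost everywhere on $\{\varphi>0\}$. On each line in the $j$th direction, $\varphi$ has at most $C$ intervals of monotonicity. The integral of $|\partial_j\varphi|$ over the part of the line where $s<\varphi\le s'$ is therefore at most $C(s'-s)$. Fubini's theorem gives (1.3.1), with $\operatorname{vol}_0$ understood as counting measure.

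The boundary of $X$ has volume zero. Taking $s=0$ and $s'=\max\varphi$ therefore gives the last assertion.

The next theorem compares the directions along which a polynomial stays bounded with those along which it has a definite slope.

**Theorem 1.3.1.** Let $P$ be a polynomial on $E^n$ of degree at most $N$, with $P(0)=0$, such that

$$\|\nabla P(x)\|\ge1\qquad\text{whenever }\|x\|\le1\text{ and }|P(x)|\le1. \tag{1.3.2}$$

Let $0<b\le\frac12$, and let $K\subset K'$ be concentric closed caps of $S^{n-1}$ of chordal radii $b$ and $3b$. Suppose that

$$A=\{e\in K:\ |P(se)|\le1\text{ for }0\le s\le1\}$$

has measure $\omega=\mu(A)>0$. Then there are a compact set $B\subset K'$ and a number $0<\ell\le1$ such that

$$|\nabla P(se)\cdot e|\ge b^2/240\qquad\text{for } e\in B,\ |s|\le\ell, \tag{1.3.3}$$

and

$$\ell\,\mu(B)\ge c\,b^{n+2}\,\frac{\omega}{\log(2/\omega)}. \tag{1.3.4}$$

The constant $c$ depends only on $n$ and $N$.

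*Proof:* All constants in this proof depend only on $n$ and $N$. We first construct a cylinder about the origin on which $P$ is controlled, and then find the required segments inside it.

*Step 1: choice of a thickness.* The set $X=\{se:e\in A,\ \frac12\le s\le1\}$ has bounded complexity and volume at least $c\omega$. Define $\varphi$ as in Lemma 1.3.1. By (1.3.1), the set $\{0<\varphi\le c'\omega\}$ has at most half the volume of $X$ when $c'$ is small. The rest of the interior of $X$ is covered by at most $C\log(2/\omega)$ dyadic layers. Hence there is $0<\delta\le1$ with

$$\operatorname{vol}\{\delta<\varphi\le2\delta\}\ge c\,\omega/\log(2/\omega). \tag{1.3.5}$$

Put $Y=\{\varphi>\delta\}$. This is a nonempty open set of bounded complexity.

*Step 2: choice of an axis.* For $y\in Y$ define $F_y(s,z)=P(sy+\delta z)$. If $\frac12\le s\le1$ and $\|z\|\le\frac12$, then $y+\delta z/s\in X$, so $|F_y(s,z)|\le1$. By equivalence of norms, the coefficients of $F_y$ are bounded by $C$.

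Let $G=\max_{\|z\|\le1}\|\nabla P(\delta z)\|$, attained at $z_0$. By (1.3.2), $G\ge1$. Set

$$v=\nabla P(\delta z_0)/G,\qquad \rho=\delta G.$$

Since $\nabla_zF_y(0,z_0)=\rho v$ and $\partial_sF_y(0,z_0)=G\,v\cdot y$, we obtain

$$\delta\le\rho\le C,\qquad |v\cdot y|\le C\delta/\rho\quad(y\in Y). \tag{1.3.6}$$

The polynomial $F_y(0,z)=P(\delta z)$ is bounded by $\rho$ on the unit ball, so its coefficients are bounded by $C\rho$. It follows that $|F_y(s,z)|\le C\rho$ for $0\le s\le\rho$ and $z$ in any fixed bounded set.

Let $\pi$ be the orthogonal projection onto $v^\perp$. We have

$$s\pi y+\delta\tau v=sy+\delta\bigl(\tau-s(v\cdot y)/\delta\bigr)v,$$

and $|s(v\cdot y)/\delta|\le C$ for $0\le s\le\rho$. Therefore

$$|P(s\pi y+\delta\tau v)|\le C\rho\qquad(y\in Y,\ 0\le s\le\rho,\ |\tau|\le1). \tag{1.3.7}$$

*Step 3: the cylinder.* By Lemma 1.3.1, $\pi Y$ contains an open ball of $v^\perp$, with center $y'$ and radius $\beta$, where $c\operatorname{vol}_{n-1}(\pi Y)\le\beta\le1$. Put $\Lambda=\max(\beta\rho,\delta)$, so that $\delta\le\Lambda\le\rho$.

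Apply (1.3.1) to the layer in (1.3.5), using a basis which contains $v$. By (1.3.6), the projections of $Y$ along the other basis vectors have volume at most $C\delta/\rho$. Thus

$$\frac{\omega}{\log(2/\omega)}\le C\delta\Bigl(\beta+\frac\delta\rho\Bigr)\le C\,\frac{\delta\Lambda}{\rho}. \tag{1.3.8}$$

We claim that the coefficients of

$$H(z,\tau)=P(\Lambda z+\delta\tau v),\qquad z\in v^\perp,\ \tau\in R,$$

are bounded by $C\rho$. If $\Lambda=\delta$, this was shown in Step 2. If $\Lambda=\beta\rho$, consider the polynomial

$$(s,z,\tau)\mapsto P(\rho sy'+\Lambda z+\delta\tau v).$$

For $\frac12\le s\le1$ and $\|z\|<\frac12$ we have $\rho sy'+\Lambda z=\rho s(y'+\beta z/s)$, with $y'+\beta z/s\in\pi Y$. By (1.3.7), the polynomial is bounded by $C\rho$ for such $s,z$ and $|\tau|\le1$. Its coefficients are therefore bounded by $C\rho$. Setting $s=0$ proves the claim.

Let $0<\varepsilon\le1$ be a small constant, to be fixed below. Put

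$$\lambda=\varepsilon b^2\Lambda/\rho,\qquad Q=\{x:\|\pi x\|\le\lambda\Lambda,\ |v\cdot x|\le\lambda\delta\}.$$

For $x\in Q$, the bound on $H$ gives $|P(x)|\le C\varepsilon$ and

$$\|\pi(\nabla P(x)-\nabla P(0))\|\le C\varepsilon b^2,\qquad |v\cdot(\nabla P(x)-\nabla P(0))|\le C\varepsilon b^2\Lambda/\delta. \tag{1.3.9}$$

For small $\varepsilon$, the set $Q$ lies in the unit ball, and (1.3.2) gives $\|\nabla P\|\ge1$ on $Q$.

*Step 4: the steep directions.* Fix $y\in Y$ and put $f=y/\|y\|\in K$. By (1.3.6), $|v\cdot f|\le C\delta/\Lambda$. For a compact subset $Z$ of the unit ball, define

$$B=\{(f+bz)/\|f+bz\|:z\in Z\}.$$

Since $\|f+bz\|$ differs from $1$ by at most $b\le\frac12$, we have $B\subset K'$ and $\mu(B)\ge cb^n\operatorname{vol}Z$. There are two cases.

Suppose first that $\|\pi\nabla P(0)\|\le b/20$. For small $\varepsilon$ we then have $\|\pi\nabla P\|\le b/10$ on $Q$, and hence $|v\cdot\nabla P|\ge9/10$ on $Q$. Take

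$$Z=\{z:\|z\|\le1,\ |v\cdot(f+bz)|\ge b/2\},\qquad \ell=\lambda\delta.$$

If $\|z\|\le1$ and $|v\cdot z|\ge\frac12$, at least one of $\pm z$ belongs to $Z$. Thus $\operatorname{vol}Z\ge c$. For $e\in B$ and $|s|\le\ell$ we have $se\in Q$ and $|v\cdot e|\ge b/3$. Therefore

$$|\nabla P(se)\cdot e|\ge 3b/10-b/10=b/5,$$

which implies (1.3.3).

Suppose next that $\|\pi\nabla P(0)\|>b/20$. Take

$$Z=\Bigl\{z:\ \|\pi z\|\le\tfrac12,\ \ |v\cdot z|\le\tfrac{\delta}{2\Lambda},\ \ |\nabla P(0)\cdot(f+bz)|\ge \tfrac{b^2}{80}\Bigr\}.$$

If $z$ satisfies the first two conditions and $|\nabla P(0)\cdot\pi z|\ge\frac14\|\pi\nabla P(0)\|$, then at least one of $z$ and $z-2\pi z$ belongs to $Z$. Thus $\operatorname{vol}Z\ge c\delta/\Lambda$. For $e\in B$ we have

$$|\nabla P(0)\cdot e|\ge b^2/120,\qquad |v\cdot e|\le C_1\delta/\Lambda,$$

where $C_1\ge1$ is independent of $\varepsilon$. Take $\ell=\lambda\Lambda/C_1$. For $|s|\le\ell$ we have $se\in Q$, so (1.3.9) gives

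$$|(\nabla P(se)-\nabla P(0))\cdot e|\le C\varepsilon b^2.$$

Fixing $\varepsilon$ small enough yields (1.3.3).

In both cases $\ell\le1$ and

$$\ell\mu(B)\ge cb^n\lambda\delta\ge cb^{n+2}\delta\Lambda/\rho.$$

With (1.3.8), this proves (1.3.4).

## CHAPTER II

## STEP-SIZES AND DIRECTIONS

**2.1 The Curry Step.** Given unit vectors $\xi^p$, choose $e^p=\pm\xi^p$ so that $g'(u^p)e^p\ge0$. Let $a_p$ be the least $t\ge0$ with $g'(u^p-te^p)e^p=0$, and set

$$u^{p+1}=u^p-t_pe^p,\qquad t_p=w_pa_p,\qquad w\le w_p\le1. \tag{2.1.1}$$

Here $w>0$ is fixed. By [5, Theorem 3.2.1] and its proof, $a_p$ exists, the segment $[u^p,u^p-a_pe^p]$ lies in $L_0$, and $g$ decreases along it. Write

$$\Delta_p=g(u^p)-g(u^{p+1}).$$

The sum of the $\Delta_p$ is at most $g(u^0)-\min_{L_0}g$.

The following is a Remez-type estimate of a standard kind.

**Lemma 2.1.1.** There are an integer $d\ge2$ and a constant $c>0$, depending only on $g$, $L_0$ and $w$, such that

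$$\Delta_p\ge c\,t_p\,g'(u^p)e^p,\qquad \Delta_p\ge c\,t_p^2\,|g''(u^p)e^pe^p|, \tag{2.1.2}$$

$$\Delta_p\ge c\,t_p^d,\qquad \Delta_p\ge c\,(g'(u^p)e^p)^2. \tag{2.1.3}$$

*Proof:* Let $h_j(u,e)$ be the $j$th Taylor coefficient of $s\mapsto g(u-se)$ at zero. By Lemma 1.1.1 and the compactness of $L_0\times S^{n-1}$, there is $d\ge2$ such that $\sum_{j=1}^d|h_j|\ge c$ on this set.

Put $M(t)=\sum_{j=1}^d|h_j|t^j$, so that $M(t)\ge ct^d$ for bounded $t\ge0$. Taylor's theorem and equivalence of norms give a uniform $\bar t>0$ such that

$$\max_{0\le s\le t}|g(u-se)-g(u)|\ge cM(t)-Ct^{d+1}\ge\tfrac12cM(t),\qquad 0\le t\le\bar t.$$

Apply this with $t=\min(t_p,\bar t)$, which is at least $ct_p$ because $L_0$ is bounded. Since $g$ decreases along the step, we get $\Delta_p\ge cM(t_p)$. This gives the first three inequalities.

Finally, $g''$ is bounded on $L_0$, so $a_p\ge c\,g'(u^p)e^p$. The fourth inequality now follows from the first.

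**2.2 Diffuse Directions.** Let $\{\mathcal F_p\}$ be a filtration, and suppose that $\xi^p$ and $w_p$ are $\mathcal F_{p+1}$-measurable. The point $u^0$ is fixed. We write $\mathbf E_p$ and $\mathbf P_p$ for expectation and probability conditional on $\mathcal F_p$.

**Definition 2.2.1.** The directions $\xi^p$ are *diffuse* if the conditional law of $\xi^p$ given $\mathcal F_p$ has a density $\psi_p$ with respect to $\mu$, and for each integer $q\ge1$ there is a nonrandom $C_q$ such that, almost surely,

$$\psi_p(e)\le C_q(p+1)^{1/q}\bigl(\psi_p(e')+\|e-e'\|^q\bigr) \tag{2.2.1}$$

for all $p$ and all $e,e'\in S^{n-1}$.

Integrating over $e'$ shows that

$$\psi_p\le C_q(1+2^q)(p+1)^{1/q}. \tag{2.2.2}$$

Densities lying between two fixed positive constants satisfy (2.2.1). These include the uniform directions of [13]. The next example is the one of most interest here. Let $e_0,\dots,e_{n-1}$ be the coordinate vectors, and put

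$$\chi(z)=\exp\bigl(-1/(1-\|z\|^2)\bigr)\quad\text{for }\|z\|<1,\qquad \chi(z)=0\quad\text{otherwise}.$$

**Lemma 2.2.1.** Suppose $0<\sigma_p\le1$ and $\log(1/\sigma_p)/\log p\to0$. Let the $\xi^p$ be drawn independently of the past, with densities proportional to

$$\chi\bigl((e-e_i)/\sigma_p\bigr),\qquad i=p\pmod n. \tag{2.2.3}$$

Then the directions are diffuse, and $\|\xi^p-e_i\|<\sigma_p$ almost surely.

*Proof:* The integral of (2.2.3) over the sphere is at least $c\sigma_p^{n-1}$. Since $\chi^{1/q}$ is Lipschitz,

$$\psi_p(e)\le2^q\psi_p(e')+C\sigma_p^{1-n-q}\|e-e'\|^q,$$

where $C$ depends on $q$. The hypothesis on $\sigma_p$ gives $\sigma_p^{1-n-q}\le C(p+1)^{1/q}$. The last assertion follows from the support of $\chi$.

If $\sup\sigma_p<n^{-1/2}$, these directions are uniformly linearly independent in the sense of [5, Definition 2.4.1].

We record one consequence of an upper bound on the density. For a unit vector $\nu$ we have $\mu\{e:|\nu\cdot e|\le s\}\le Cs$. If $\psi_p\le M$, then $|g'(u^p)\xi^p|\ge c\|g'(u^p)\|/M$ with conditional probability at least $\frac12$. By (2.1.3),

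$$\mathbf P_p\bigl\{\Delta_p\ge cM^{-2}\|g'(u^p)\|^2\bigr\}\ge\tfrac12. \tag{2.2.4}$$

**2.3 The Expected Length of a Step.** The following estimate replaces the stepwise decrease condition of [1].

**Theorem 2.3.1.** Let the directions be diffuse, and let $g_*$ be real. There are nonrandom $0<\alpha<1$ and $\bar\gamma>0$ with the following property. For every $p$, almost surely on the event

$$0<\gamma:=g(u^p)-g_*\le\min\bigl(\bar\gamma,(p+1)^{-1/3}\bigr), \tag{2.3.1}$$

we have

$$\mathbf E_p\bigl[t_p\,1_{\{\Delta_p\le\gamma\}}\bigr]\le\gamma^{\alpha-1}\,\mathbf E_p\bigl[\min(\Delta_p,\gamma)\bigr]. \tag{2.3.2}$$

*Proof:* Take $\theta$ from (1.1.1) and $d$ from Lemma 2.1.1. Choose $\alpha>0$ with $2\alpha<\min(1-\theta,\,1/(2d))$. Put

$$\eta=\frac{\alpha}{4n+10},\qquad b=\gamma^\eta,\qquad m=\gamma^{1-2\alpha},\qquad \bar r=\gamma^{1/(2d)}.$$

Write $u=u^p$, $\psi=\psi_p$ and $J=\mathbf E_p\min(\Delta_p,\gamma)$. We shall decrease $\bar\gamma$ finitely many times, independently of $p$ and $u$.

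*Step 1: bounds on the density.* Fix an integer $q\ge6/\eta$. By (2.3.1), $(p+1)^{1/q}\le b^{-1/2}$. Also $b^q\le\gamma^2$. For small $\bar\gamma$, (2.2.1) and (2.2.2) therefore give

$$\psi\le1/b,\qquad \psi(e)\le(\psi(e')+\gamma^2)/b\quad\text{if }\|e-e'\|\le4b. \tag{2.3.3}$$

Since $\|g'(u)\|\ge\gamma^\theta\ge\gamma$, (2.2.4) gives

$$J\ge cb^2\gamma^2. \tag{2.3.4}$$

*Step 2: reduction to polynomials.* Let $T$ be the Taylor polynomial of degree $N=4d$ of $x\mapsto g(u+x)-g(u)$ at zero. For $\|x\|\le\bar r$ we have $u+x\in U$ and

$$\|\nabla T(x)-\nabla g(u+x)\|\le C\bar r^N=C\gamma^2\le m\gamma.$$

For $0<r\le\bar r$ put $P_r(x)=T(rx)/(mr)$. On the unit ball,

$$\Bigl\|\nabla P_r(x)-\frac{\nabla g(u+rx)}m\Bigr\|\le\gamma,\qquad \Bigl|P_r(x)-\frac{g(u+rx)-g(u)}{mr}\Bigr|\le\gamma. \tag{2.3.5}$$

If also $|P_r(x)|\le1$, then $|g(u+rx)-g(u)|\le2m\bar r\le\gamma/2$. By (1.1.1), $\|g'(u+rx)\|\ge(\gamma/2)^\theta\ge2m$. Hence $P_r$ satisfies (1.3.2). Define

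$$A_r=\{e\in S^{n-1}:|P_r(se)|\le1\text{ for }0\le s\le1\}.$$

*Step 3: steps with little decrease.* Choose $\kappa>0$ so that any polynomial in one variable, of degree at most $N$ and bounded by $3\kappa$ on $[0,1]$, is bounded by $1$ on $[-1,1]$.

Suppose $\Delta_p\le\gamma$. By (2.1.3), $t_p\le C\gamma^{1/d}\le\bar r$. Suppose in addition that $\Delta_p\le\kappa mt_p$ and $r\le t_p<2r$. Monotonicity along the step and (2.3.5) give

$$|P_r(-se^p)|\le2\kappa+\gamma\le3\kappa,\qquad0\le s\le1.$$

Thus $\xi^p\in A_r$, whichever sign was chosen for $e^p$. It follows that

$$t_p1_{\{\Delta_p\le\gamma\}}\le\frac{\min(\Delta_p,\gamma)}{\kappa m}+\gamma^2+\sum_r2r\,1_{\{\xi^p\in A_r\}}. \tag{2.3.6}$$

The sum runs over $r=2^j\gamma^2\le\bar r$, $j\ge0$, and has at most $C\log(1/\gamma)$ terms.

*Step 4: comparison with neighboring directions.* Fix one such $r$ and a cap $K$ of radius $b$. Let $K'$ be the concentric cap of radius $3b$. Put $\omega=\mu(A_r\cap K)$ and $\psi_*=\inf_{K'}\psi$. We claim that

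$$r\,\mathbf P_p\{\xi^p\in A_r\cap K\}\le Cb^{-n-5}\log(1/\gamma)\,J/m. \tag{2.3.7}$$

If $\omega\le\gamma^2$, the probability is at most $\gamma^2/b$. The claim then follows from (2.3.4), since $r,m\le1$.

If $\omega>\gamma^2$, apply Theorem 1.3.1 to $P_r$, obtaining $B$ and $\ell$. For small $\bar\gamma$ we have $\gamma\le b^2/480$, so (2.3.5) gives

$$|g'(u+se)e|\ge mb^2/480\qquad(e\in B,\ |s|\le r\ell).$$

When $\xi^p\in B$, we therefore have $a_p\ge r\ell$ and $\Delta_p\ge wr\ell mb^2/480$. This lower bound is less than $\gamma$. By (1.3.4),

$$J\ge c\,\psi_*\mu(B)\,r\ell mb^2\ge\frac{c\,\psi_*\,r\,m\,b^{n+4}\,\omega}{\log(1/\gamma)}.$$

On the other hand, (2.3.3) bounds the probability in (2.3.7) by $(\psi_*+\gamma^2)\omega/b$. These two inequalities and (2.3.4) prove the claim.

The sphere is covered by at most $Cb^{-n}$ caps of radius $b$. Taking conditional expectations in (2.3.6), and using (2.3.4) and (2.3.7), we obtain

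$$\mathbf E_p\bigl[t_p1_{\{\Delta_p\le\gamma\}}\bigr]\le Cb^{-2n-5}\log^2(1/\gamma)\,\frac Jm=C\gamma^{\alpha/2}\log^2(1/\gamma)\,\gamma^{\alpha-1}J.$$

For small $\bar\gamma$ this gives (2.3.2).

## CHAPTER III

## CONVERGENCE THEOREMS

**3.1 Perturbed Gauss-Seidel Directions.** We now prove the main result.

**Theorem 3.1.1.** Let $g$ be real-analytic on $D\subset E^n$, let $L_0$ be compact, and let the directions be diffuse. Then, almost surely, the iterates (2.1.1) satisfy

$$\sum_{p=0}^\infty\|u^{p+1}-u^p\|<\infty$$

and converge to a solution of $g'(u)=0$.

*Proof:* By (2.2.2) with $q=8$ and (2.2.4),

$$\mathbf E_p\Delta_p\ge c(p+1)^{-1/4}\|g'(u^p)\|^2.$$

Summing expectations, we find that almost surely

$$\sum_p(p+1)^{-1/4}\|g'(u^p)\|^2<\infty. \tag{3.1.1}$$

Hence $\liminf\|g'(u^p)\|=0$, and $\lim g(u^p)$ is one of the finitely many critical values of $g$ on $L_0$. Fix such a value $g_*$ and put $\gamma_p=g(u^p)-g_*$. It suffices to prove the theorem on the event $\{\gamma_p\to0\}$.

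Let $\mathcal G_p\in\mathcal F_p$ be the event (2.3.1), and put $\Phi_p=\max(\gamma_p,0)^\alpha$. The sequence $\Phi_p$ is non-increasing. By (2.3.2) and (1.1.2),

$$\mathbf E\bigl[t_p1_{\mathcal G_p}1_{\{\Delta_p\le\gamma_p\}}\bigr]\le\alpha^{-1}\mathbf E[\Phi_p-\Phi_{p+1}].$$

The right side telescopes. Thus, almost surely,

$$\sum_pt_p1_{\mathcal G_p}1_{\{\Delta_p\le\gamma_p\}}<\infty. \tag{3.1.2}$$

Now suppose that $\gamma_p\to0$ and that (3.1.1) and (3.1.2) hold. Then $\Delta_p\le\gamma_p$ for all $p$. If some $\gamma_p$ is zero, all later steps vanish by (2.1.3).

Otherwise, (1.1.1) gives $0<\gamma_p\le\|g'(u^p)\|$ for large $p$. By monotonicity and (3.1.1),

$$(p+1)^{3/4}\gamma_p^2\le\sum_{k=0}^\infty(k+1)^{-1/4}\gamma_k^2<\infty.$$

So $\gamma_p=O(p^{-3/8})$, and $\mathcal G_p$ occurs for all large $p$. Now (3.1.2) gives $\sum t_p<\infty$.

In either case the iterates converge. Their limit is critical because $\liminf\|g'(u^p)\|=0$.

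**Corollary 1.** Let $g$ be real-analytic, let $L_0$ be compact, and let $0<\sigma\le1$. Perturb the Gauss-Seidel directions according to (2.2.3), with $\sigma_p=\sigma$ or $\sigma_p=\sigma/\log(p+3)$. Then the iterates (2.1.1) almost surely have finite length and converge to a critical point.

*Proof:* Combine Theorem 3.1.1 with Lemma 2.2.1.

**3.2 Exact Gauss-Seidel Directions.** Now let $\xi^p=e_i$, $i=p\pmod n$. Coordinate indices are read modulo $n$. By (2.1.3), $t_p\to0$ and $g'(u^p)e^p\to0$. The set $\Omega$ of limit points therefore consists of critical points [5, Theorem 2.4.1]. It is connected, by the argument of Ostrowski reproduced in [5, Theorem 2.2.1]. On $\Omega$, the functional has the constant value $g_*=\lim g(u^p)$.

For a set $I$ of indices, put $H_I=\operatorname{span}\{e_i:i\in I\}$. For $x\in\Omega$, define

$$I(x)=\{i:\ \nu_{i-1}=\nu_i=0\text{ for some }\nu\in\mathcal N(x)\}.$$

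**Lemma 3.2.1.** Let $x\in\Omega$. Suppose that, for some neighborhood $V$ of $x$,

$$\sum\{t_p:\ u^p\in V,\ (p\bmod n)\notin I\}<\infty. \tag{3.2.1}$$

If $x$ is isolated in $\Omega\cap(x+H_I)$, then $u^p\to x$. The isolation condition holds automatically if $I$ has at most one element.

*Proof:* Suppose the sequence does not converge to $x$. For every sufficiently small $\delta>0$, choose $p_k\to\infty$ with $u^{p_k}\to x$, and let $q_k$ be the first later index with $\|u^{q_k}-x\|\ge\delta$.

By (3.2.1), the coordinates of $u^{q_k}-u^{p_k}$ outside $I$ tend to zero. Since $t_p\to0$, any limit point of $\{u^{q_k}\}$ lies in $\Omega\cap(x+H_I)$ at distance $\delta$ from $x$. This contradicts isolation.

For the last assertion, Lemma 1.1.1 and analyticity show that $x$ is an isolated zero of $g-g_*$ on any line through $x$.

**Theorem 3.2.1.** Let $g$ be real-analytic and $L_0$ compact. The iterates (2.1.1), with the Gauss-Seidel directions, converge to a critical point under any one of the following conditions:

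(a) $w_p\equiv1$, and some $x\in\Omega$ is isolated among the critical points lying in $x+H_{I(x)}$;

(b) $w_p\equiv1$ and $n\le3$;

(c) at some $x\in\Omega$, at most one diagonal entry of $g''(x)$ is zero.

*Proof:* Put $\gamma_p=g(u^p)-g_*$. We may assume $\gamma_p>0$ for all $p$, since otherwise the sequence is eventually constant.

(a) Let $x\in\Omega$. By the definition of $I(x)$ and the compactness of the sphere, there are a neighborhood $V$ of $x$ and $c>0$ such that, for $i\notin I(x)$,

$$v\in V,\quad g(v)>g_*,\quad\partial_{i-1}g(v)=0\qquad\text{imply}\qquad|\partial_ig(v)|\ge c\|g'(v)\|.$$

If $p\ge1$ and $p\equiv i$, the preceding unrelaxed step gives $\partial_{i-1}g(u^p)=0$. For such $p$, sufficiently large and with $u^p\in V$, (2.1.2), (1.1.1) and (1.1.2) yield

$$t_p\le C\Delta_p\gamma_p^{-\theta}\le C(\gamma_p^{1-\theta}-\gamma_{p+1}^{1-\theta}).$$

Thus (3.2.1) holds at every $x\in\Omega$ with $I=I(x)$. Lemma 3.2.1 proves (a).

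(b) By what has just been shown, it suffices to find $x\in\Omega$ for which $I(x)$ has at most one element. For $n=2$, the set $I(x)$ is empty.

Let $n=3$, and suppose $\Omega$ has more than one point. Being connected, it is uncountable. Here $i\in I(x)$ means that $e_{i+1}$ or $-e_{i+1}$ belongs to $\mathcal N(x)$. Suppose $I(x)$ has at least two elements, and let $M$ be a manifold of Lemma 1.2.1 through $x$. Then $T_xM$ is orthogonal to two coordinate vectors. So $M$ is a point, or a curve whose tangent at $x$ is parallel to a coordinate axis.

On a connected analytic curve, the points with such a tangent are isolated unless the curve is a segment. A segment is excluded by Lemma 1.1.1. Hence $I(x)$ has two or more elements at only countably many points of $\Omega$. At any other point of $\Omega$, Lemma 3.2.1 gives convergence, a contradiction.

(c) We adapt the usual sweep estimate, as in [15] and [17], by ending each sweep with the exceptional coordinate. Choose $j$ so that the diagonal entries of $g''$ with indices $i\ne j$ are bounded away from zero on a neighborhood $V'$ of $x$.

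Consider a large $p\equiv j$ with $u^{p-n+1},\dots,u^p\in V'$, and put $\Gamma_p=\gamma_{p-n+1}-\gamma_{p+1}$. Lemma 2.1.1 gives

$$t_k\le C\Gamma_p^{1/2}\quad(p-n<k<p),\qquad g'(u^k)e^k\le C\Gamma_p^{1/2}\quad(p-n<k\le p).$$

Since $g''$ is bounded on $L_0$, these inequalities imply $\|g'(u^p)\|\le C\Gamma_p^{1/2}$. Using (1.1.1) and $\theta\ge\frac12$, we obtain

$$\gamma_{p-n+1}^\theta\le\gamma_p^\theta+\Gamma_p^\theta\le C\Gamma_p^{1/2}.$$

Consequently,

$$\sum_{p-n<k<p}t_k\le C\Gamma_p\gamma_{p-n+1}^{-\theta}\le C\bigl(\gamma_{p-n+1}^{1-\theta}-\gamma_{p+1}^{1-\theta}\bigr).$$

The right sides have a finite sum over $p\equiv j$. Since $t_p\to0$, (3.2.1) holds with $I=\{j\}$ on a smaller neighborhood of $x$. Lemma 3.2.1 completes the proof.

**3.3 A Counterexample in Four Variables.** Write $h(x,y)=x^2+y^2-1$, and define

$$g(r,x,s,y)=\frac{(r-s)^2}2+\frac{(1-xy)r^4+(1+xy)s^4}4+\frac{r^8+s^8}8+\frac{h(x,y)^4}8. \tag{3.3.1}$$

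The variables are updated in the order $r,x,s,y$. The sign of $s^4-r^4$ will alternate within each sweep, and this keeps $(x,y)$ moving near the unit circle.

**Theorem 3.3.1.** The polynomial (3.3.1) is non-negative and has compact level sets and property S. Suppose $g(u^0)<1/200$ and the $s$-coordinate of $u^0$ is nonzero. Then the Gauss-Seidel iterates with the unrelaxed Curry step do not converge. Their limit points form a nondegenerate connected subset of the circle of minima $\{r=s=0,\ x^2+y^2=1\}$.

*Proof:* If $|xy|\le1$, every term of (3.3.1) is non-negative. If $|xy|>1$, then $h>1$ and $|xy|-1\le(h-1)/2\le h^2/2$. Completing a square then gives

$$g\ge h^4/8-(|xy|-1)^2/8\ge3h^4/32.$$

Thus $g\ge3h^4/32$ everywhere. On a level set, $x$ and $y$ are therefore bounded, and hence so are $r$ and $s$. Property S follows from Lemma 1.1.1.

Where $g<1/200$ we have $|h|<\frac12$ and $|xy|<\frac34$. There $g\ge(r^4+s^4)/16$, so $|r|,|s|<1$. The partial derivatives are

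$$g_r=r-s+(1-xy)r^3+r^7,\qquad g_s=s-r+(1+xy)s^3+s^7,$$

$$g_x=xh^3+\tfrac14y(s^4-r^4),\qquad g_y=yh^3+\tfrac14x(s^4-r^4).$$

Write $u^{4k}=(r_k,x_k,s_k,y_k)$. By the symmetry $(r,s)\mapsto(-r,-s)$, we may assume $s_0>0$. The equations $g_r=0$ and $g_s=0$, which hold after the respective steps, give inductively $r_k,s_k>0$ for $k\ge1$, and

$$\tfrac14r_k^3\le s_{k-1}-r_k\le3r_k^3,\qquad \tfrac14s_k^3\le r_k-s_k\le3s_k^3.$$

Hence $s_0>r_1>s_1>r_2>\cdots\to0$. Also $s_{k-1}/s_k\le\exp(6s_{k-1}^2)$, and therefore

$$\sum_ks_k^2=\infty. \tag{3.3.2}$$

Put $A_k=(s_{k-1}^4-r_k^4)/4$ and $B_k=(r_k^4-s_k^4)/4$. Both are at least $s_k^6/4$. With $h_k'=h(x_k,y_{k-1})$ and $h_k=h(x_k,y_k)$, the steps in $x$ and $y$ give

$$x_k(h_k')^3=-A_ky_{k-1},\qquad y_kh_k^3=B_kx_k. \tag{3.3.3}$$

Suppose $(x_k,y_k)\to(x_*,y_*)$. The limit is not the origin, because $|h|<\frac12$ along the sequence. By the symmetry $(x,y)\mapsto(-x,-y)$, we may assume $y_*>0$ or $x_*>0$.

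Let $y_*>0$, and take $k$ large. By (3.3.3), $x_k\ne0$, the number $h_k$ has the sign of $x_k$, and $h_k'$ has the opposite sign. Moreover, $|h_k'|\ge cs_k^2$. Thus

$$y_k^2-y_{k-1}^2=h_k-h_k'$$

has the sign of $x_k$ and absolute value at least $cs_k^2$. At the start of the next step in $x$ we have $g_x=x_kh_k^3+A_{k+1}y_k>0$, so $x_{k+1}<x_k$. The sign of $x_k$ is therefore eventually constant. By (3.3.2), this contradicts the boundedness of $y_k^2$.

Let $x_*>0$, and take $k$ large. By (3.3.3), $y_k\ne0$, the number $h_k$ has the sign of $y_k$, and $h'_{k+1}$ has the opposite sign. Moreover, $|h_k|\ge cs_k^2$. Thus

$$x_k^2-x_{k+1}^2=h_k-h'_{k+1}$$

has the sign of $y_k$ and absolute value at least $cs_k^2$. At the start of the next step in $y$ we have $g_y=y_k(h'_{k+1})^3-B_{k+1}x_{k+1}<0$, so $y_{k+1}>y_k$. The sign of $y_k$ is eventually constant, and (3.3.2) again gives a contradiction.

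Hence the iterates do not converge. Every limit point is critical and satisfies $r=s=0$ and $|h|\le\frac12$, which forces $h=0$. The limit set is connected, as noted in Section 3.2. This completes the proof.

The example satisfies every hypothesis of [5, Theorem 4.1.1] except isolation of the critical points. Adding the squares of further variables gives an example for each $n>4$. On the circle of minima, exactly two diagonal entries of $g''$ vanish. Thus neither the bound on $n$ in Theorem 3.2.1(b) nor the bound on the number of zero entries in (c) can be raised.

In particular, the result of Kahan [8] for quadratics does not extend to all coercive polynomials. By Corollary 1, however, the iteration for this same polynomial converges almost surely under random perturbations of the directions that tend to zero. We have not determined whether a single random rotation of the coordinates, held fixed thereafter, suffices for every analytic functional.
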